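\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Compl}{\textsl{Compl}}
\newcommand{\true}{\mathit{true}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\conn}{\mathit{conn}}
\newcommand{\rome}{\mathit{rome}}
\newcommand{\col}{\mathit{col}}
\newcommand{\pth}{\mathit{path}}
\newcommand{\run}{\mathit{run}}
\newcommand{\start}{\mathit{start}}
\newcommand{\cpy}{\mathit{copy}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\EXP}[1]{\textup{#1\textsc{ExpTime}}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\PNPlog}{\mathrm{P}^{\mathrm{NP}[\log]}}
\newcommand{\PIP}{\Pi^{\mathrm{P}}_2}

\begin{document}
\title{Deciding the Existence of Maximal Complete Specializations of Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
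\institute{}
\maketitle

\begin{abstract}
Table completeness statements describe which parts of an incomplete database are complete. A maximal complete specialization (MCS) of a conjunctive query is maximal among the conjunctive queries that are contained in it and whose completeness follows from the statements. Corman, Nutt and Savkovi\'c showed that an MCS need not exist, and they bounded the size of MCSs for acyclic sets of statements. We remove the acyclicity assumption. With the query and an arbitrary finite set of statements as input, and no bound on arities, the existence of an MCS is decidable and \EXP3-complete. If an MCS exists, there is one of at most fourfold exponential size, and this size can be necessary. Recognizing an MCS, and deciding whether finitely many MCSs cover all complete specializations, are \EXP2-complete. We also settle two questions left open by these authors: recognizing the minimal complete generalization is $\PNPlog$-complete, and recognizing a maximal complete instantiation is $\PIP$-complete.
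\end{abstract}

\section{Introduction}

A database often holds only some of the facts about its domain, so a query may miss answers. \emph{Table completeness statements} (TCSs) record which parts of the data are known to be complete~\cite{Motro,Levy,RN}. When they do not guarantee that a conjunctive query (CQ) is complete, one can replace it with a nearby CQ for which they do. The best replacement from above is the \emph{minimal complete generalization} (MCG). The best replacements from below are the \emph{maximal complete specializations} (MCSs).

As a running example, take a table $\conn$ of direct flights, the query $Q(X)\leftarrow\conn(X,Y)$, and the statements
\[
C_1=\Compl(\conn(X,Y);\,\conn(Y,Z)),\qquad C_2=\Compl(\conn(X,\rome);\,\true).
\]
The first says that all flights that can be continued are stored, and the second says that all flights to Rome are stored. Under $C_2$ alone, the only MCS asks for the cities with a flight to Rome. Under $C_1$ alone, every complete specialization can be improved, so there is no MCS~\cite[Theorem~17]{CNS}. Under both, there is an MCS for every $j\ge1$, which asks for the cities that reach Rome in exactly $j$ flights. We show how to decide which of these behaviours occurs.

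Checking that a CQ is complete is NP-complete~\cite{RN} and has been implemented by logic programming~\cite{NPS}. Complete approximations were considered in~\cite{SMTN,SKNS} and studied in detail by Corman, Nutt and Savkovi\'c~\cite{CNS}. These authors show that, if $\C$ is an \emph{acyclic} set of TCSs over $s$ relation names, an MCS has $O(|Q|\cdot|\C|^{s+1})$ atoms~\cite[Theorem~18]{CNS}. They remark that weak acyclicity also gives a bound. For other sets they compute \emph{$k$-MCSs}, which are maximal only among the queries with at most $|Q|+k$ atoms. To our knowledge, it was not known whether the existence of an MCS is decidable in general, or whether the size of a smallest MCS has any computable bound.

Read from head to condition, TCSs are linear dependencies with disjunction and equality. Query entailment under guarded disjunctive dependencies is well understood~\cite{BMMP,BCS}. For guarded dependencies without disjunction, Hernich~\cite{Hernich} decides whether there is a finite universal model in the sense of~\cite{DNR}. An MCS, however, corresponds to a finite model that is only \emph{minimal} in the homomorphism order, and such a model can exist when no finite set of finite models is universal. A similar distinction arises for most-general fitting queries~\cite{CDFL}.

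\paragraph{Contributions.}
All results concern CQs and TCSs without comparisons or integrity constraints. The query and the statements are both part of the input.
\begin{itemize}
\item For arbitrary finite sets of TCSs, we show that the existence of an MCS is \EXP3-complete. We bound the size of a smallest MCS by a fourfold exponential and give inputs that require this size.
\item We show that recognizing an MCS is \EXP2-complete, and so is deciding whether finitely many MCSs cover all complete specializations. The lower bounds in these two items use relations of unbounded arity.
\item Recognizing the MCG was placed in $\PNP$ in~\cite{CNS}, and recognizing a maximal complete instantiation in $\PIP$. Both hardness questions were left open. We show that the first problem is $\PNPlog$-complete and the second is $\PIP$-complete.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:gen} treats generalization. Section~\ref{sec:spec} treats specialization and contains the main result, Theorem~\ref{th:main}. The automata constructions are in the appendix.

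\section{Query Completeness}\label{sec:prelim}

\paragraph{Preliminaries.}
A term is a variable or a constant. A \emph{structure} is a possibly infinite set $M$ of relational atoms, and $\var(M)$ is its set of variables. A \emph{homomorphism} $h\colon M\to N$ maps variables to terms, fixes constants, and satisfies $hM\subseteq N$. We write $M\to N$ if one exists.

A CQ $Q(\bar u)\leftarrow B$ has a finite body $B$ that contains all variables of the tuple of terms $\bar u$. Containment $Q\sqsubseteq Q'$ holds iff there is a homomorphism from $Q'$ to $Q$ that maps head to head. A CQ is \emph{minimal} if it has no redundant atom. Every CQ is equivalent to a minimal subquery, and every homomorphism from a minimal query to itself permutes its variables~\cite{CM}. We put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

\paragraph{Completeness Theory.}
An incomplete database is a pair $(D^i,D^a)$ of finite sets of facts with $D^a\subseteq D^i$. A TCS $\Compl(A;G)$ consists of an atom $A$, its head, and a finite set of atoms $G$, its condition. The pair satisfies it if $\sigma A\in D^a$ for every substitution $\sigma$ with $\sigma A\in D^i$ and $\sigma G\subseteq D^i$. A query $Q$ is \emph{complete} wrt a finite set $\C$ of TCSs if $Q(D^i)=Q(D^a)$ for all pairs that satisfy $\C$. The set $\C$ is \emph{acyclic} if the edges from the relation of each head to the relations of its condition form an acyclic graph.

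\paragraph{Reasoning about Query Completeness.}
A \emph{support} of an atom $a$ in $M$ is a set $\sigma G\subseteq M$, where $\Compl(A;G)$ is one of the statements and $\sigma A=a$. We call $M$ \emph{supported} if each of its atoms has a support in $M$. Unions and homomorphic images of supported structures are supported.

\begin{proposition}[{\cite[Lemma 9 and its proof]{CNS}}]\label{prop:supp}
A CQ with a supported body is complete. A minimal complete CQ has a supported body.
\end{proposition}

\section{Query Generalization}\label{sec:gen}

An MCG of $Q$ is a $\sqsubseteq$-minimal complete CQ that contains $Q$. The fixed-point algorithm of~\cite{CNS} finds it in linearly many rounds of calls to an NP oracle. For recognizing it, logarithmically many calls suffice.

\begin{theorem}[Recognizing MCGs]
Given $Q$, $Q'$ and $\C$, deciding whether $Q'$ is an MCG of $Q$ wrt $\C$ is $\PNPlog$-complete. Hardness holds for Boolean queries, binary relations and acyclic $\C$.
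\end{theorem}

\begin{proof}
\emph{(Membership)} Let $\tilde B$ be the union of all supported subsets of the body $B$ of $Q$, and let $\tilde Q$ be the subquery with body $\tilde B$. After minimization, any complete generalization has a supported body, whose image in $B$ lies in $\tilde B$. So if one exists, then $\tilde B$ contains the head variables, and $\tilde Q$ is a complete generalization contained in all others. Hence $Q'$ is an MCG iff there are homomorphisms in both directions between $Q'$ and $\tilde Q$ (cf.~\cite[Proposition~12]{CNS}).

Whether $B$ has a supported subset with at least $\ell$ atoms is in NP. Binary search therefore finds $|\tilde B|$ with $O(\log|B|)$ calls. One more call asks for a supported subset of this size, which must be $\tilde B$, together with the two homomorphisms.

\emph{(Hardness)} We use Wagner's criterion~\cite{Wagner,BH}. Consider lists of $2m$ instances of an NP-complete problem in which the positive instances come first. A problem is $\PNPlog$-hard if the question whether such a list has an odd number of positive instances reduces to it in polynomial time. By closure under complement, the same holds for ``even''. It thus suffices to encode the following question about graphs $G_1,H_1,\dots,G_m,H_m$: is $H_i$ 3-colourable whenever $G_i$ is?

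For a binary relation $R$ and a graph $H$, let $R[H]$ contain one $R$-atom per edge, over variables private to $H$. Let $\C$ consist of $\Compl(E(X,Y);\true)$ and, for each $i$,
\[
\Compl(R_i(X,Y);\,E(X,Y)),\qquad \Compl(R_i(X,Y);\,E[G_i]).
\]
The body of $Q'$ consists of all atoms $E(c,d)$ and $R_i(c,d)$ with distinct constants $c,d\in\{1,2,3\}$. The body of $Q$ contains in addition all sets $R_i[H_i]$. Then $\tilde B$ is the body of $Q'$ together with those $R_i[H_i]$ for which $G_i$ is 3-colourable. It maps to the body of $Q'$ iff all these $H_i$ are 3-colourable.\qed
\end{proof}

In particular, the problem is $\PNP$-hard only if $\PNP=\PNPlog$.

\section{Query Specialization}\label{sec:spec}

A \emph{complete specialization} (CS) of $Q$ is a complete CQ contained in $Q$. An MCS is a CS that is not strictly contained in another CS. We count MCSs up to equivalence, and their \emph{size} is the number of atoms after minimization.

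A \emph{finite basis} is a finite set of CSs such that every CS is contained in one of them. Its maximal members are the MCSs. When it exists, the $k$-MCSs are exactly the MCSs for all large $k$.

\begin{theorem}[Specialization under Arbitrary Statements]\label{th:main}
Let the input be a CQ $Q$ and a finite set $\C$ of TCSs, of total size $n$, with no bound on arities.
\begin{enumerate}
\item[(a)] Deciding whether $Q$ has an MCS is \EXP3-complete. So is deciding whether it has only finitely many.
\item[(b)] If $Q$ has an MCS, it has one of size at most $\exp_4(\poly(n))$. If it has finitely many, all of them obey this bound. For every $k$ there is an input of size $\poly(k)$ with exactly one MCS, whose size is at least $\exp_4(k)$.
\item[(c)] Given also a CQ $Q'$, deciding whether $Q'$ is an MCS is \EXP2-complete.
\item[(d)] Deciding whether $Q$ has a finite basis is \EXP2-complete. If it has one, all MCSs have size at most $\exp_3(\poly(n))$.
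\end{enumerate}
The lower bounds hold without constants and for Boolean $Q$ without self-joins.
\end{theorem}

We first consider specializations that add no atoms. Their lower bound shows, in a simple form, an idea that returns in Section~\ref{sec:lower}: a query obtained by merging variables is maximal if every way of keeping them apart still contains a copy of it.

\subsection{Maximal Complete Instantiations}

An \emph{instantiation} of $Q$ is a query $\alpha Q$ for a substitution $\alpha$. A \emph{maximal complete instantiation} (MCI) is one that is $\sqsubseteq$-maximal among the complete instantiations.

\begin{theorem}[Recognizing MCIs]
Given $Q$, $Q'$ and $\C$, deciding whether $Q'$ is an MCI of $Q$ wrt $\C$ is $\PIP$-complete. Hardness holds for minimal Boolean $Q$, arity at most three, and statements with empty conditions.
\end{theorem}

\begin{proof}
Membership is shown in~\cite[Section~4.1]{CNS}. For hardness, take a sentence $\forall x_1\dots x_l\,\exists x_{l+1}\dots x_m\,\varphi$, where $l\ge1$ and $\varphi$ is in CNF with three distinct variables per clause. The body of $Q$ consists of the following atoms, where $e,f,g$ range over $\{0,1\}$:
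\begin{itemize}
\item $\mathit{cl}_j(X_a^e,X_b^f,X_c^g)$, if clause $j$ has the variables $x_a,x_b,x_c$ and is satisfied by $(e,f,g)$;
\item $T_i(Z_i)$, $S_i(Z_i,X_i^0,X_i^1)$ and $S_i(X_i^e,X_i^e,X_i^e)$, for $i\le l$;
\item $R_i(Z_1,X_i^0,X_i^1)$ and $R_i(X_1^e,X_i^f,X_i^f)$, for $i>l$.
\end{itemize}
Every endomorphism fixes the $Z_i$ and hence all variables, so $Q$ is minimal. The relations $\mathit{cl}_j,T_i,R_i$ are declared entirely complete. The statements for $S_i$ are $\Compl(S_i(X,X,Y);\true)$ and $\Compl(S_i(Y,X,Y);\true)$.

Let $Q'$ arise by merging all variables with subscript $i$ into one variable $V_i$. For $\nu\in\{0,1\}^l$, let $Q_\nu$ arise by replacing each $Z_i$ with $X_i^{\nu_i}$. These instantiations are complete, and $Q'\sqsubseteq Q_\nu$. A homomorphism from $Q'$ to $Q_\nu$ must send $V_i$ to $X_i^{\nu_i}$ for $i\le l$, and to $X_i^0$ or $X_i^1$ for $i>l$. One exists iff $\nu$ extends to an assignment satisfying $\varphi$. So if the sentence is false, $Q'$ is not an MCI.

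Suppose it is true, and let $\beta Q$ be complete. By Proposition~\ref{prop:supp}, some homomorphism maps $Q$ into a supported subset of the body of $\beta Q$. By the statements for $S_i$, it identifies each $Z_i$ with some $X_i^{\nu_i}$. Hence $\beta Q\sqsubseteq Q_\nu\sqsubseteq Q'$, and $Q'$ is an MCI.\qed
\end{proof}

\subsection{Adding Atoms}

Fix $Q(\bar u)\leftarrow B$ and $\C$. With a new relation symbol $\ans$, let
\[
\Sigma=\C\cup\{\Compl(\ans(\bar u);B)\}.
\]
From now on, supports refer to $\Sigma$, the number $n$ is the size of $\Sigma$, and $K$ is its set of constants. The variables of $\Sigma$ are kept apart from those of all structures under consideration.

A \emph{model} is a supported structure with exactly one $\ans$-atom. For a CQ $Q'(\bar u')\leftarrow B'$ of the same arity as $Q$, put $M_{Q'}=B'\cup\{\ans(\bar u')\}$. Its $\ans$-atom has a support iff $Q'\sqsubseteq Q$. By Proposition~\ref{prop:supp}, every finite model is $M_{Q'}$ for a CS $Q'$, and every CS without redundant atoms yields a finite model. Moreover, $Q'\sqsubseteq Q''$ iff $M_{Q''}\to M_{Q'}$.

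The next lemma allows us to compare a candidate with infinite models as well.

\begin{lemma}[Finite Models Suffice]\label{lem:finite}
Given $\Sigma$ and finite structures $M_0,\dots,M_l$, one can decide in \EXP2 whether there is a model $N$ with $N\to M_0$ and $M_j\not\to N$ for all $j\ge1$. If there is one, there is a finite one.
\end{lemma}

\begin{proof}
Guarded negation logic is built from atoms and equalities by $\wedge$, $\vee$, $\exists$, negation of sentences, and negations $\alpha\wedge\neg\psi$ in which the atom $\alpha$ contains all free variables of $\psi$. Its satisfiability problem is in \EXP2, and every satisfiable sentence holds in a finite interpretation~\cite{BCS}.

Let $\bar c$ be a nonempty list of distinct constants that includes those of $\Sigma$ and of all $M_j$. For an atom $A$, obtain $A^+$ by replacing each $c_i$ with a variable $z_i$ and appending $\bar z$ to the arguments. Take a unary predicate $U_v$ for each $v$ in $\bar c$ or $\var(M_0)$. Form the conjunction of
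\begin{itemize}
\item $\exists\bar x\bar z\,(\ans(\bar x,\bar z)\wedge\bigwedge_iU_{c_i}(z_i))$;
\item $\neg\exists x\,(U_v(x)\wedge U_w(x))$, for $v\neq w$;
\item the negated existential closure of $M_j^+$, for $j\ge1$;
\item for each relation $R$, the sentence
\[
\forall\bar x\bar z\,\Bigl(R(\bar x,\bar z)\Rightarrow
\bigl(\bigvee_{R(\bar v)\in M_0}\bigwedge_iU_{v_i}(x_i)\bigr)\wedge
\bigvee_{\Compl(A;G)}\exists\bar y\,(R(\bar x,\bar z)\doteq A^+\wedge G^+)\Bigr).
\]
\end{itemize}
The last disjunction ranges over the statements about $R$, the tuple $\bar y$ lists the variables of the statement, and $\doteq$ equates corresponding arguments. This is a guarded negation sentence of polynomial size.

A model $N$ as in the lemma, with $h\colon N\to M_0$, satisfies it after we append $\bar c$ to all tuples and put $U_v=h^{-1}(v)$. Conversely, take a satisfying interpretation and fix witnesses for the first conjunct. The $z_i$ are distinct. Read them as the $c_i$, and read all other elements as variables. Keep the tuples that end in $\bar z$, drop this suffix, and discard all $\ans$-tuples except the witness. The result is a model as required.\qed
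\end{proof}

A CS $Q'$ fails to be maximal iff some finite model $N$ has $N\to M_{Q'}$ and $M_{Q'}\not\to N$. Being a CS is in NP, so the upper bound in Theorem~\ref{th:main}(c) follows.

\begin{definition}[Projective Model]
A \emph{section} of $h\colon N\to M$ is a homomorphism $s\colon M\to N$ with $hs=\mathrm{id}$. A finite model $M$ is \emph{projective} if every homomorphism from a model to $M$ has a section.
\end{definition}

A projective model contains no smaller model, since the inclusion would have no section. In particular, its query is minimal. It has no constant outside $K$, since replacing that constant with a new variable gives a model that maps to it without a section.

\begin{proposition}[MCSs are Projective Models]\label{prop:proj}
A minimal CQ $Q'$ is an MCS iff $M_{Q'}$ is a projective model.
\end{proposition}

\begin{proof}
Projectivity clearly implies maximality. Conversely, let $Q'$ be an MCS, and let $h\colon N\to M_{Q'}$ for a model $N$. By Lemma~\ref{lem:finite} there is a homomorphism $g\colon M_{Q'}\to N$. As $Q'$ is minimal, $hg$ is an automorphism, and $g(hg)^{-1}$ is a section.\qed
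\end{proof}

\begin{example}
Under $C_1$ and $C_2$, let $M$ consist of $\ans(X_0)$ and a $\conn$-path of length $j$ from $X_0$ through new variables to $\rome$. Let $N\to M$ for a model $N$. Following supports from the $\ans$-atom of $N$ produces a walk that maps to an initial part of the path and can stop only at $\rome$. It therefore has length $j$ and gives a section. So $M$ is projective.
\end{example}

\subsection{Characterizing Maximality}

We want to recognize projective models with a tree automaton. The difficulty is that a section embeds the whole candidate $M$, whose size is unbounded. We first show that the parts into which a few variables cut $M$ have short descriptions.

Let $M$ be finite and $S\subseteq\var(M)$. Link two atoms of $M$ if they share a variable outside $S$. The connected components are the \emph{$S$-pieces} of $M$. An atom with no variable outside $S$ is a piece by itself.

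An \emph{$S$-pattern} arises from a nonempty subset of $\{A\}\cup G$, for some $\Compl(A;G)\in\Sigma$, by replacing some variables with elements of $S\cup K$. A \emph{match} of the pattern is a homomorphism from it that fixes $S$. The pattern \emph{names} the piece $P$ if $P$ is the only $S$-piece in which it has a match. For $|S|\le n$ there are $2^{\poly(n)}$ patterns.

\begin{lemma}[Pieces Have Names]\label{lem:names}
If $M$ is projective and $S\subseteq\var(M)$, then every $S$-piece has a name.
\end{lemma}

\begin{proof}
Suppose $P$ has none. We show that $M\setminus P$ is a model, which is impossible. The piece of the $\ans$-atom is named by $\{\ans(\bar u)\}$, so this atom lies in $M\setminus P$.

Let $a=\sigma A\in M\setminus P$ have the support $\sigma G$ in $M$. Let $G_0$ consist of the atoms of $G$ that $\sigma$ sends into $P$. We may assume $G_0\ne\emptyset$. Obtain a pattern from $G_0$ by applying $\sigma$ to the variables that it sends into $S\cup K$. The pattern has a match in $P$, and hence also a match $\mu$ in another piece.

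The remaining variables of $G_0$ are sent by $\sigma$ to variables that occur only in $P$. They therefore occur neither in $A$ nor in $G\setminus G_0$. Redefining $\sigma$ on them according to $\mu$ gives a support of $a$ in $M\setminus P$.\qed
\end{proof}

Next, we restrict attention to tree-shaped models. They are infinite versions of the proof trees of Datalog~\cite{CV}.

\begin{definition}[Unfolding]
A \emph{step} is a tuple $(\sigma A;\sigma A_1,\dots,\sigma A_m)$, where $\Compl(A;A_1,\dots,A_m)\in\Sigma$. An \emph{unfolding} is a possibly infinite tree with an atom $a_t$ at each node $t$, using only constants from $K$, such that
\begin{enumerate}
\item[(i)] the root carries an $\ans$-atom;
\item[(ii)] the atoms of each node and its children form a step;
\item[(iii)] a variable that occurs both inside and outside the subtree of $t$ occurs in $a_t$.
\end{enumerate}
An unfolding \emph{over} $M$ comes with a homomorphism $h$ from its set of atoms to $M$.
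\end{definition}

The atoms of an unfolding form a model. Conversely, there is an unfolding over every model $N$ with constants in $K$. To build it, start with a copy of the $\ans$-atom. Below each copy of an atom $a$, place a copy of a support of $a$, with fresh variables for those not in $a$. If $N\to M$, a section into this unfolding yields a section into $N$. Hence \emph{a finite model $M$ with constants in $K$ is projective iff every unfolding over $M$ has a section.}

Let $V_t$ be the set of variables of the step at $t$. By (iii), these sets form a tree decomposition with at most $n$ variables per bag. Sections are injective, so every projective model has such a decomposition too.

We now certify the absence of a section by local conditions. Fix a finite $M$ and a step $(a_0;a_1,\dots,a_m)$ with a homomorphism $h$ from its atoms to $M$. A set of variables is \emph{clean} if $h$ maps it injectively to variables. A \emph{task} for $a_i$ is a pair $(Y,P)$, where $Y\subseteq\var(a_i)$ is clean and $P$ is an $hY$-piece of $M$.

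\begin{definition}[Consistency]\label{def:cons}
Let $F_i$ be a set of tasks for $a_i$, for $0\le i\le m$. A task $(Y,P)$ for $a_0$ \emph{splits} if there is a clean set $Z\supseteq Y$ of variables of the step such that each $hZ$-piece $P'\subseteq P$ satisfies one of the following:
\begin{enumerate}
\item[($\alpha$)] $\var(a_0)\subseteq Z$ and $P'=\{ha_0\}$;
\item[($\beta$)] for some $i\ge1$, with $Z_i=Z\cap\var(a_i)$, we have $\var(P')\cap hZ\subseteq hZ_i$ and $(Z_i,P')\notin F_i$.
\end{enumerate}
The tuple $(F_0;F_1,\dots,F_m)$ is \emph{consistent} if no task in $F_0$ splits.
\end{definition}

Here $P$ is a union of $hZ$-pieces. The inclusion in ($\beta$) makes $P'$ an $hZ_i$-piece, so $(Z_i,P')$ is a task for $a_i$.

\begin{lemma}[Certificates of Non-Maximality]\label{lem:cert}
An unfolding over $M$ has no section iff its nodes $t$ can be labelled with sets $F_t$ of tasks for $a_t$ so that every step is consistent and the label of the root contains a task $(\emptyset,P)$.
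\end{lemma}

\begin{proof}
A \emph{solution} of $(Y,P)$ at $t$ is a homomorphism $s$ from $P$ to the atoms of the subtree of $t$ such that $hs=\mathrm{id}$, and $s(hy)=y$ for all $y\in Y$ with $hy\in\var(P)$. Different $\emptyset$-pieces share no variables. So a section exists iff all tasks $(\emptyset,P)$ have a solution at the root.

$(\Rightarrow)$ Let $F_t$ consist of the tasks without a solution at $t$. Suppose that $(Y,P)$ splits at $t$ by means of $Z$. Map a piece of kind ($\alpha$) to $a_t$, and map a piece of kind ($\beta$) by a solution at the corresponding child. The pieces share only variables of $hZ$, and on these all the maps agree with the inverse of $h|_Z$. Their union is a solution of $(Y,P)$ at $t$. Thus $(Y,P)\notin F_t$, and the labelling is consistent.

$(\Leftarrow)$ Suppose that a labelling and a section both exist. Then some task $(Y,P)\in F_t$ has a solution $s$ at $t$. Choose $t$, the task and $s$ so that all atoms of $sP$ occur at most $d$ levels below $t$, with $d$ as small as possible. Put
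\[
Z=Y\cup\bigl(s(\var(P))\cap V_t\bigr).
\]
The two conditions on $s$ imply that $Z$ is clean. They also imply that a variable $v$ of $P$ lies in $hZ$ iff $s(v)\in V_t$, in which case $s(v)$ is its preimage in $Z$.

Let $P'\subseteq P$ be an $hZ$-piece. For each atom $b\in P'$, pick a node at most $d$ levels below $t$ that carries $sb$. If this node is $t$ for some $b$, then $\var(a_t)\subseteq Z$ and $b=ha_t$, so ($\alpha$) holds.

Otherwise all picked nodes lie in subtrees of children of $t$. By (iii), a variable outside $V_t$ occurs in at most one of these subtrees. As $P'$ is connected through variables outside $hZ$, all picked nodes lie in the subtree of one child $t_i$. If $v\in\var(P')\cap hZ$, then $s(v)$ lies in $V_t$ and occurs in that subtree, so it occurs in $a_{t_i}$. Hence $v\in hZ_i$. Thus $s$ restricts to a solution of $(Z_i,P')$ at $t_i$ within $d-1$ levels. By the choice of $d$, this task is not in $F_{t_i}$, so ($\beta$) holds.

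Therefore $(Y,P)$ splits, contrary to consistency.\qed
\end{proof}

By Lemma~\ref{lem:names}, an automaton can store a set of tasks as a set of names. There are only doubly exponentially many such sets, whatever the size of $M$. Appendix~\ref{app:aut} turns this into the following statement.

\begin{proposition}[Regularity of MCSs]\label{prop:reg}
In time $\exp_3(\poly(n))$ one can build a nondeterministic automaton on finite trees of rank at most two such that each accepted tree encodes a projective model, with one leaf per atom, and each projective model is encoded by an accepted tree.
\end{proposition}

Let the automaton have $s$ states. By Proposition~\ref{prop:proj}, an MCS exists iff it accepts some tree. This can be tested in time polynomial in its size. If it accepts a tree, it accepts one of height at most $s$, and so with at most $2^s$ leaves.

There are infinitely many MCSs iff accepted trees have unboundedly many leaves. This holds iff some accepting run has the same state at two binary nodes of one branch, which is again a polynomial-time test. If there is no such run, all accepted trees have at most $2^s$ leaves. This proves the upper bounds in Theorem~\ref{th:main}(a) and~(b). Those in~(d) are proved in Appendix~\ref{app:basis}.

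\subsection{Lower Bounds}\label{sec:lower}

We reduce from problems about tree automata whose states are exponentially long words.

\begin{definition}[Succinct Automaton]
A \emph{succinct automaton} consists of a number $k\ge1$ in unary, a ranked alphabet $\Gamma$, a nondeterministic word automaton (NFA) $\B_0$ over $\{0,1\}$, and, for each $\gamma\in\Gamma$ of rank $r$, an NFA $\B_\gamma$ over $\{0,1\}^{r+1}$. A \emph{run} on a finite or infinite $\Gamma$-tree assigns a word in $\{0,1\}^{2^k}$ to each node. The word of the root must be accepted by $\B_0$. The words of each $\gamma$-node and its children, read in parallel, must be accepted by $\B_\gamma$.
\end{definition}

\begin{lemma}\label{lem:succ}
For succinct automata:
\begin{enumerate}
\item[(a)] deciding whether some finite or infinite tree has a run is \EXP2-hard;
\item[(b)] deciding whether some finite tree has no run is \EXP3-hard;
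\item[(c)] for every $j$, some automaton of size $\poly(j)$ has exactly one finite tree without a run, and this tree has at least $\exp_4(j)$ nodes.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:succ}. Given a succinct automaton, we now build in polynomial time a query and statements whose MCSs correspond to the finite trees \emph{without} a run.

\paragraph{The Construction.}
As usual for guarded logics~\cite{Graedel}, tuples serve as addresses. A \emph{point} is a $k$-tuple of terms, and a \emph{cube} is a pair $W=(\bar X,\bar Y)$ of points. Let $W^{(i)}$ be $W$ with $X_i$ and $Y_i$ exchanged. Let $c_0(W)$ be the list with the single point $\bar X$, and let $c_i(W)$ be $c_{i-1}(W)$ followed by $c_{i-1}(W^{(i)})$. If the terms of $W$ are distinct, then $c_k(W)$ lists $2^k$ distinct points. We store a word by colouring them with two $k$-ary relations $\col_0$ and $\col_1$.

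Below, $T$ and the $T_j$ are single variables, which stand for tree nodes. The symbols $U,W,W_j$ are cubes of distinct variables, and $\bar X_j$ is the first point of $W_j$. The \emph{working relations} are $\start$, $\run$, and $\pth^{\B}_{i,p,q}$ for each given NFA $\B$, states $p,q$ of $\B$, and $0\le i\le k$. Let $\Delta(T,\bar Z)$ be the set of all atoms $R(T,\bar Z,\dots,\bar Z)$ with $R$ a working relation. The query is
\[
Q()\leftarrow\col_0(\bar X),\ \col_1(\bar Y),\ \rt(T),\ \start(T,\bar X,\bar Y).
\]
The relations $\rt$, $E$ and $L_\gamma$ for $\gamma\in\Gamma$ are declared entirely complete. The other statements are
\begin{align}
&\Compl\bigl(\start(T,U);\ \pth^{\B_0}_{k,p,q}(T,U,W),\ \run(T,U,W)\bigr),\label{s1}\\
&\Compl\bigl(\run(T,U,W);\ L_\gamma(T,T_1,\dots,T_r),\notag\\
&\qquad\pth^{\B_\gamma}_{k,p,q}(T,U,W,W_1,\dots,W_r),\notag\\
&\qquad\run(T_1,U,W_1),\dots,\run(T_r,U,W_r)\bigr),\label{s2}\\
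&\Compl\bigl(\pth^{\B}_{i,p,q}(T,U,W_1,\dots,W_d);\ \pth^{\B}_{i-1,p,o}(T,U,W_1,\dots,W_d),\notag\\
&\qquad\pth^{\B}_{i-1,o,q}(T,U,W_1^{(i)},\dots,W_d^{(i)})\bigr),\label{s3}\\
&\Compl\bigl(\pth^{\B}_{0,p,q}(T,U,W_1,\dots,W_d);\ \col_{b_1}(\bar X_1),\dots,\col_{b_d}(\bar X_d)\bigr),\label{s4}\\
&\Compl(A;\ \true)\quad\text{for each }A\in\Delta(T,\bar Z),\label{s5}\\
&\Compl\bigl(\cpy(T,\bar Z);\ L_\gamma(T,T_1,\dots,T_r),\ \Delta(T,\bar Z),\notag\\
&\qquad\cpy(T_1,\bar Z),\dots,\cpy(T_r,\bar Z)\bigr),\label{s6}\\
&\Compl\bigl(\col_b(\bar Z);\ E(\bar Z,\bar Z),\ E(\bar Z,\bar Z'),\ \col_{1-b}(\bar Z'),\notag\\
&\qquad\rt(T),\ \cpy(T,\bar Z)\bigr).\label{s7}
\end{align}
Here $\gamma$ ranges over $\Gamma$ and has rank $r$, the NFA $\B$ has alphabet $\{0,1\}^d$, and $b\in\{0,1\}$. In \eqref{s1} and \eqref{s2}, $p$ is an initial and $q$ a final state. In \eqref{s3}, $1\le i\le k$ and $p,o,q$ are arbitrary states. There is one statement \eqref{s4} for each transition from $p$ to $q$ on $(b_1,\dots,b_d)$.

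We treat the nodes of a $\Gamma$-tree $\tau$ as variables. Its \emph{tree atoms} are $\rt(\varepsilon)$ for the root $\varepsilon$, and $L_\gamma(\nu,\nu_1,\dots,\nu_r)$ for each $\gamma$-node $\nu$ with children $\nu_1,\dots,\nu_r$. Fix a point $\bar V$ of distinct new variables. Let $M_\tau$ consist of the tree atoms and
\[
\ans(),\quad\col_0(\bar V),\quad\col_1(\bar V),\quad E(\bar V,\bar V),\quad\cpy(\nu,\bar V),\quad\Delta(\nu,\bar V)\qquad(\nu\in\tau).
\]
By \eqref{s5}--\eqref{s7}, this is a model. Induction from the root shows that a homomorphism $M_\tau\to M_{\tau'}$ exists only if $\tau=\tau'$, and that it is then the identity.

A \emph{clash} is a point that has both colours. Homomorphisms preserve clashes.

\begin{lemma}[Clashes]\label{lem:clash}
\begin{enumerate}
\item[(a)] If a model $N$ has a clash, then $M_\tau\to N$ for some finite or infinite tree $\tau$.
\item[(b)] Every projective model has a clash.
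\item[(c)] Some model without a clash maps to $M_\tau$ iff $\tau$ has a run.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bar z$ be a clash. By \eqref{s7}, $N$ contains $E(\bar z,\bar z)$, $\rt(t)$ and $\cpy(t,\bar z)$ for some $t$. Following supports \eqref{s6} from the last atom builds a tree $\tau$ and a map from its nodes to terms of $N$. Extend this map by $\bar V\mapsto\bar z$.

(b) Suppose $M$ is projective and has no clash. It has no constants. Take disjoint copies of $M$, indexed by $j\in\mathbb N$, that share the atom $\ans()$. Write $\bar z_j$ for the $j$-th copy of a point $\bar z$. For $\bar z\neq\bar z'$, replace each atom $E(\bar z_j,\bar z'_j)$ by $E(\bar z_j,\bar z'_{j+1})$. The relation $E$ occurs in conditions only in \eqref{s7}. There the two points differ, and we can take the second one from the next copy. So the result $N$ is a model. It has no clash and maps to $M$.

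Since $M$ is finite and has a coloured point, following supports \eqref{s7} yields a nonempty closed $E$-walk with alternating colours. Under a homomorphism to $N$, consecutive points of the walk remain distinct, so the copy index increases at each edge. This is impossible on a closed walk. Hence there is no section, a contradiction.

(c) $(\Rightarrow)$ Let $h\colon N\to M_\tau$, where the model $N$ has no clash. A support of $\ans()$ contains atoms $\rt(t)$ and $\start(t,u)$, where the two points of the cube $u$ have different colours. These points are therefore distinct. So a working atom with $u$ in the position of $U$ cannot be supported by \eqref{s5}. It is supported by one of \eqref{s1}--\eqref{s4}, and these pass $u$ on.

By induction on $i$, if $\pth^{\B}_{i,p,q}(t',u,w_1,\dots,w_d)\in N$, then all points of $c_i(w_1),\dots,c_i(w_d)$ are coloured, and their colours, read in parallel, label a path of $\B$ from $p$ to $q$.

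Now follow supports \eqref{s1} and \eqref{s2} from $\start(t,u)$. We have $h(t)=\varepsilon$. If $h(t')=\nu$, then a support of $\run(t',u,w)$ uses the label of $\nu$, and $h$ maps its terms for $T_1,\dots,T_r$ to the children of $\nu$. We thus obtain a cube $w_\nu$ for every node $\nu$. The colours of the lists $c_k(w_\nu)$ form a run.

$(\Leftarrow)$ Given a run, take a cube $u$ and cubes $w_\nu$ for $\nu\in\tau$, all made of distinct new variables. Colour the two points of $u$ with $0$ and $1$, and colour $c_k(w_\nu)$ with the word of $\nu$. Let $N$ consist of
\begin{itemize}
\item $\ans()$, the tree atoms, these colour atoms, and $E(\bar z,\bar z')$ for all coloured points $\bar z,\bar z'$;
\item $\cpy(\nu,\bar z)$ and $\Delta(\nu,\bar z)$ for all nodes $\nu$ and coloured points $\bar z$;
\item $\start(\varepsilon,u)$, all $\run(\nu,u,w_\nu)$, and the $\pth$-atoms required by \eqref{s1}--\eqref{s3}, with states taken from accepting NFA paths by repeated halving.
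\end{itemize}
The last group is supported by \eqref{s1}--\eqref{s4}, the second by \eqref{s5} and \eqref{s6}, and the colour atoms by \eqref{s7}. So $N$ is a model without a clash. Fixing the nodes and sending the $i$-th variable of every point to $V_i$ maps $N$ to $M_\tau$.\qed
\end{proof}

\begin{proposition}[MCSs are Rejected Trees]\label{prop:red}
Up to renaming, the projective models are exactly the $M_\tau$ for finite trees $\tau$ without a run.
\end{proposition}

\begin{proof}
Let $\tau$ be finite and without a run, and let $h\colon N\to M_\tau$ for a model $N$. By Lemma~\ref{lem:clash}(c) and (a), there is a homomorphism $s\colon M_{\tau'}\to N$ for some $\tau'$. Then $hs$ maps $M_{\tau'}$ to $M_\tau$, so $\tau'=\tau$ and $hs=\mathrm{id}$.

Conversely, let $M$ be projective. By Lemma~\ref{lem:clash}(b) and (a), there is a homomorphism $h\colon M_\tau\to M$ for some $\tau$. It has a section $s$. The endomorphism $sh$ of $M_\tau$ is the identity, so $h$ is an isomorphism and $\tau$ is finite. If $\tau$ had a run, a model without a clash would map to $M$, and this map would have no section.\qed
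\end{proof}

\paragraph{Completing the Proof of Theorem~\ref{th:main}.}
Proposition~\ref{prop:red} and Lemma~\ref{lem:succ}(b),(c) give the \EXP3-hardness of existence and the lower bound on size. For finiteness, add a unary symbol whose NFA accepts the pairs of equal words. Inserting or deleting such nodes does not affect whether a finite tree has a run. So the number of MCSs is then zero or infinite, and hardness carries over.

For (c) and (d), erase all $\rt$- and $L_\gamma$-atoms and all node arguments from the construction. All $M_\tau$ become one model $M_*$ of polynomial size. The proof of Lemma~\ref{lem:clash} now shows the following. The model $M_*$ maps to every model with a clash, and every projective model has a clash. A model without a clash yields a run on the tree determined by the statements \eqref{s2} that it uses. A run on any tree yields a model without a clash that maps to $M_*$.

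If no tree has a run, $M_*$ therefore maps to every model. Its query is an MCS and forms a finite basis. If some tree has a run, there is no projective model $M$, because a model without a clash would map to $M_*$ and on to $M$, with no section. In that case CSs exist but no MCS does, so there is no finite basis. Lemma~\ref{lem:succ}(a) and closure under complement give both \EXP2 lower bounds.\qed

\section{Conclusion}

Acyclicity is not needed to decide whether a conjunctive query has a maximal complete specialization, or to compute one. For every finite set of TCSs, a tree automaton describes all MCSs, and the resulting bounds on time and size are tight in the height of the exponential tower. The lower bounds of Theorem~\ref{th:main} use relations whose arity grows with the input. We have not determined the exact complexity for bounded arity, and we have not considered keys or other integrity constraints.

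\appendix

\section{The MCSs Form a Regular Tree Language}\label{app:aut}

We prove Proposition~\ref{prop:reg}. We use nondeterministic tree automata (NTAs) and two-way alternating parity tree automata (2ATAs), both on finite trees of rank at most two. NTAs can be determinized in exponential time and are a special case of 2ATAs. The latter can be complemented and intersected in polynomial time, and converted to equivalent NTAs in exponential time~\cite{CGKV,Vardi}.

\paragraph{Jumps.}
It is convenient to let an automaton \emph{jump}. A jump is given by an NTA $\A$ and states $q_1,\dots,q_m$. At a node $x_0$, it chooses nodes $x_1,\dots,x_m$ such that $\A$ accepts the tree with mark $i$ on $x_i$ for $0\le i\le m$. It then continues from every $x_i$, $i\ge1$, in state $q_i$. Each state offers a choice of jumps, and infinite branches of a computation are accepting.

Such an automaton can be simulated by a 2ATA of size polynomial in $2^m$ and the total size of the jumps, where $m$ is the largest number of targets. This is the localization technique of~\cite[Proposition~8]{BKR}, which works as follows. First make $\A$ check that each mark occurs exactly once. The 2ATA guesses the marks and the transition of $\A$ at $x_0$. It sends a copy to each neighbour, with the direction and the state of $\A$ on the connecting edge. Each copy guesses marks other than $0$ and a fitting transition, and proceeds to its remaining neighbours. Acceptance is checked at the root, and a copy in state $q_i$ is started wherever mark $i\ge1$ is guessed. Every node is visited once, so the guesses form one accepting run of $\A$.

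\paragraph{Codes.}
A \emph{code} is the syntax tree of a sentence built by binary $\wedge$ and by $\exists$ from atoms over the relations of $\Sigma$, the constants $K$, and the variable symbols $X_1,\dots,X_n$. It encodes the set of atoms obtained by renaming the bound variables apart. It is \emph{plain} if different leaves yield different atoms.

A nonempty finite structure over these relations and constants has a plain code if it has a tree decomposition with at most $n$ variables per bag~\cite{KV}. One assigns each atom to a single bag and reuses the symbols of variables that leave a bag. So every projective model has a plain code.

Call a property of marked codes \emph{basic} if an NTA for it can be built in time $2^{\poly(n)}$. Basic properties are closed under disjunctions of exponential length. Being a sentence is basic. So is the existence of polynomially many leaves and variables, and at most two sets of leaves, subject to conditions of the following kinds:
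\begin{itemize}
\item the chosen leaves carry prescribed marks and relation symbols;
\item prescribed equalities and inequalities hold among their arguments, the chosen variables and the constants;
\item prescribed memberships, inclusions and inequalities hold among the leaves and sets;
\item in a plain code, a set is an $S$-piece for a prescribed set $S$ of chosen variables.
\end{itemize}
The NTA guesses these objects and checks them bottom-up. For each symbol $X_i$ free in the current subformula, it stores which chosen variables and arguments the symbol denotes. For each set of leaves, it stores which free symbols have occurred inside and outside the set, which are already connected through the set by variables outside $S$, and whether a component has been finished. It rejects if a variable outside $S$ occurs on both sides, or if the number of components is not one. This takes polynomially many bits.

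By determinization and a product, any Boolean combination of exponentially many basic properties has an NTA of doubly exponential size. The same holds after projecting marks away.

\paragraph{The Automaton.}
By Lemmas~\ref{lem:names} and~\ref{lem:cert}, a tree is a plain code of a projective model iff
\begin{enumerate}
\item[(I)] it is a plain code of a model $M$;
\item[(II)] every $S$-piece of $M$ with $|S|\le n$ has a name;
\item[(III)] no unfolding over $M$ has a labelling as in Lemma~\ref{lem:cert}.
\end{enumerate}
We recognize the failure of each condition, assuming the earlier ones, with an automaton of doubly exponential size.

Condition (I) fails if the tree is not a sentence, two leaves yield the same atom, the number of $\ans$-leaves is not one, or some leaf has no support. Condition (II) fails if there are $S$ and an $S$-piece $P$ such that every $S$-pattern with a match in $P$ has a match in another piece. After marking the leaf, or $S$ and $P$, these are Boolean combinations of exponentially many basic properties.

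For (III), an automaton with jumps guesses the labelled unfolding. Its states are pairs $(a,\Phi)$. Here $a$ is an atom over $X_1,\dots,X_n$ and $K$, and $\Phi$ is a set of pairs $(Y,\pi)$ with $Y\subseteq\var(a)$ and $\pi$ a $Y$-pattern. At a leaf whose atom is $ha$, the set $\Phi$ \emph{denotes} the set of tasks $(Y,P)$ such that $h\pi$ names $P$ for some $(Y,\pi)\in\Phi$ with $Y$ clean.

The automaton first jumps to the $\ans$-leaf, in a state $(a,\Phi)$ where $a$ is an $\ans$-atom and $\Phi$ contains a pair $(\emptyset,\pi)$ such that $\pi$ is a name. In a state $(a_0,\Phi_0)$ at a leaf $x_0$, it chooses a step $(a_0;a_1,\dots,a_m)$ over $X_1,\dots,X_n$ and $K$, and states $(a_i,\Phi_i)$. It jumps in these states to leaves $x_1,\dots,x_m$, subject to this test:
\begin{quote}
some $h$ maps each $a_i$ to the atom at $x_i$, and the sets denoted by $\Phi_0,\dots,\Phi_m$ are consistent.
\end{quote}
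The marks determine $h$. The outcome of the test is determined by the following exponentially many basic properties. In them, $Y$ and $Z$ range over sets of variables of the step, $z$ over $Z$, $\pi$ over $Y$-patterns, and $\pi'$ over $Z$-patterns.
\begin{enumerate}
\item[1.] The map $h$ exists; $Z$ is clean.
\item[2.] Some $hZ$-piece has a match of $h\pi'$; two different $hZ$-pieces have one.
\item[3.] Some $hZ$-piece with a match of $h\pi'$ contains the variable $hz$; some such piece contains the atom $ha_0$.
\item[4.] Some $hZ$-piece with a match of $h\pi'$ is included in an $hY$-piece with a match of $h\pi$.
\end{enumerate}
Indeed, item 2 tells which patterns are names. By (II), the quantifiers over pieces in Definition~\ref{def:cons} can range over names instead. Item 3 decides ($\alpha$) and the inclusion in ($\beta$). Item 4 decides whether $P'\subseteq P$. It also decides whether $(Z_i,P')$ is denoted by $\Phi_i$, since one $hZ_i$-piece includes another only if they are equal. So each jump, including the first, needs an NTA of doubly exponential size. There are doubly exponentially many states and jumps.

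An accepting computation yields a labelled unfolding over $M$: in each step, replace the variables outside $a_0$ by fresh ones. The maps $h$ of consecutive steps agree on their common atom. Conversely, given a labelled unfolding, assign the symbols $X_1,\dots,X_n$ injectively to each $V_t$, proceeding downwards and keeping the symbols of $a_t$. By (II), every label is denoted by some $\Phi$. This gives an accepting computation.

Finally, complement the three automata as 2ATAs, intersect them, and convert the result to an NTA. This takes time $\exp_3(\poly(n))$.\qed

\section{Finite Bases Can Be Detected in Doubly Exponential Time}\label{app:basis}

A \emph{partial unfolding} is a finite tree defined like an unfolding, except that some leaves are declared \emph{open} and are exempt from condition~(ii). It is \emph{$d$-deep} if no open leaf has depth less than $d$. To \emph{cut} a tree at depth $d$ is to remove all deeper nodes and declare those of depth $d$ open.

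\begin{lemma}\label{lem:basis}
$Q$ has a finite basis iff, for some $d$, the atoms of every $d$-deep partial unfolding include a model. In that case, all MCSs have size at most $n^{d+1}$.
\end{lemma}

\begin{proof}
$(\Leftarrow)$ Let $M$ be a finite model. Replace its constants outside $K$ with new variables, take an unfolding over the result, and cut it at depth $d$. This tree includes a model $N$, and $N\to M$. Such an $N$ has at most $n^{d+1}$ atoms and only constants from $K$. Up to renaming there are finitely many of them, and their queries form a finite basis.

$(\Rightarrow)$ Let $M_1,\dots,M_l$ be the models of the minimized queries of a finite basis, and suppose that no $d$ works. Up to renaming, there are finitely many partial unfoldings of each height. Including no model is preserved by cutting. So K\"onig's lemma gives an unfolding that includes no finite model. No $M_j$ maps to it, because the image would be one.

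Apply Lemma~\ref{lem:finite}, with $M_0$ the set of all atoms over the relations of $\Sigma$, the constants $K$ and one variable. It gives a finite model to which no $M_j$ maps. This contradicts the choice of the $M_j$.\qed
\end{proof}

We write a partial unfolding as a code. A leaf becomes its atom, flagged if the leaf is open. An inner node $t$ becomes $a_t\wedge\exists\bar y\,(\psi_1\wedge\dots\wedge\psi_m)$, where the $\psi_i$ belong to the children and $\bar y$ lists $V_t\setminus\var(a_t)$. The variables of the root atom are quantified at the top. A leaf of depth $d$ gets a depth between $d$ and $O(n(d+1))$. An NTA of exponential size recognizes these codes by storing the current step.

An automaton with jumps tests whether the encoded structure includes a model. It starts at the $\ans$-leaf and keeps jumping from a leaf to the leaves of a support of its atom. These jumps test basic properties, so the resulting 2ATA has exponential size. By complementation, intersection and conversion, we get an NTA with $s\le\exp_2(\poly(n))$ states for the codes of partial unfoldings that include no model.

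Let $H_d$ be the set of states that this NTA can reach, bottom-up, on a tree with no flagged leaf of depth less than $d$. Then $H_0$ is the set of reachable states, and $H_{d+1}$ consists of the results of transitions at unflagged nodes whose children all have states in $H_d$. The sequence is decreasing, so it is constant from $H_s$ on. By Lemma~\ref{lem:basis}, a finite basis exists iff $H_s$ contains no accepting state, and then $d=s$ works. This proves both upper bounds in Theorem~\ref{th:main}(d).\qed

\section{The Complexity of Succinct Automata}\label{app:succ}

We prove Lemma~\ref{lem:succ}. Alternating exponential space equals \EXP2, and alternating doubly exponential space equals \EXP3~\cite{CKS}. We use one-tape machines that halt on all paths and offer two transitions in each non-halting configuration.

(a) Fix a machine that uses exponential space, and an input $w$. Write configurations as words of length $2^k$, with $k$ polynomial in $|w|$ and a fixed power of two as the number of bits per cell. Let $\Gamma$ have a leaf symbol for accepting configurations, a unary symbol for existential steps, and a binary symbol for universal steps. NFAs of polynomial size recognize the initial configuration, the accepting configurations, and the tuples of a configuration and its successors. The runs are then the accepting computation trees.

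(b) We apply the error-guessing argument for universality of tree automata (cf.~\cite{Seidl}), with a long counter. Fix a machine that uses doubly exponential space, an input $w$, and a tape length $\ell$ to be chosen below. Encode a configuration as a \emph{block}, that is, a chain of $\ell$ unary nodes with an end marker in the last cell. Each block is followed by a separator node. The separator has rank $0$ for an accepting configuration, rank $2$ for a universal one, and rank $1$ for an existential one, in which case it names the chosen transition.

A finite tree fails to encode an accepting computation tree iff one of its branches shows one of these errors:
\begin{itemize}
\item a block is malformed or does not fit its separator, or the first block is not an initial configuration for $w$;
\item a block has length other than $\ell$;
\item a cell, its neighbours, and the symbol $\ell+1$ positions later contradict the transition taken at the separator in between.
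\end{itemize}
A top-down automaton guesses the branch and the error, and has to confirm the error by the time it has read the leaf. All other nodes get an idle state. It needs $\poly(|w|)$ control states and a counter modulo $\ell$ that can be kept, reset, incremented, and compared with $0$ and $\ell-1$.

Store the control state in the first $b$ bits of a word of length $2^k$, and the counter in the remaining bits. So $\ell=2^{2^k-b}$. Some $k$ polynomial in $|w|$ makes $\ell$ exceed the space bound. The counter operations are recognized by NFAs of constant size, so we obtain a succinct automaton of polynomial size. The finite trees without a run are exactly the encodings of accepting computation trees.

(c) Apply (b), with empty input, to a machine that counts in binary on $\ell-2$ cells and accepts on overflow. Let it branch universally, with two identical transitions, at every step. It has exactly one computation tree, with at least $2^{2^{\ell-2}}$ nodes. Here $b$ is a constant, so this number is at least $\exp_4(k-1)$ for all large $k$. Take $k=j+O(1)$.\qed

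\end{document}
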